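\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Maximizing the Center-Adjusted AUC: Efficient Statistical Query Methods Require Centers of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multicenter studies often seek a single combination of $p$ biomarkers that separates cases from controls within each center. Suppose that risk in every center is a nondecreasing function of one common linear combination, that prevalences are bounded away from 0 and 1, and that the biomarker distributions and risk functions are otherwise arbitrary. Two patients from each of $O(p/\epsilon^2)$ centers then suffice to maximize the center-adjusted AUC (aAUC) to within $\epsilon$. We show that, in the worst case, efficient computation needs far larger centers. The result concerns statistical query methods, which use the data through approximate across-center averages of arbitrary within-center statistics, as gradient methods for the smoothed aAUC do. Fix $\epsilon>0$ and suppose that centers have $p^{o(1)}$ patients. No such method with polynomially many queries and inverse-polynomial tolerance can guarantee an aAUC above $1/2+\epsilon$, even when the biomarkers are binary and some linear combination has aAUC at least $1-\epsilon$. The number of centers is irrelevant to this bound. Conversely, for biomarkers recorded to $b$ bits, a polynomial-time statistical query method is nearly optimal once the center size exceeds a polynomial in $p$, $b$ and $1/\epsilon$. For these methods, polynomial center size is thus necessary and sufficient, although the exponents in the two bounds differ.

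\medskip
\noindent\textbf{Short title:} Center size and the cost of maximizing the aAUC
\end{abstract}

\section{Introduction}

Biomarker studies recruit at several centers in order to reach an adequate sample size and to obtain findings that travel. Centers differ in their patients, assays and clinical practice, so a combination of biomarkers should be judged by comparisons within centers. The investigator must then decide how to divide a study between the number of centers and the number of patients at each. It is natural to expect that many small centers can do the work of a few large ones.

Meisner, Parikh and Kerr \cite{mpk}, motivated by a six-center study of acute kidney injury, proposed constructing a linear combination by maximizing a smoothed center-adjusted AUC (aAUC). Their approach makes no assumptions about the form of the center effects. They proved that the global maximizer is asymptotically optimal as the centers grow, and they singled out two matters for further research: the objective is not convex, so the choice of starting values matters, and very small centers are difficult to handle.

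We show that these two matters are linked. When one linear combination is optimal in every center, small centers pose no statistical obstacle. They do pose a computational one, which better starting values and better surrogate objectives cannot remove. For the broad class of statistical query methods, doing appreciably better than chance in the worst case takes superpolynomial effort unless the size of each center grows as a power of the number of biomarkers (Theorem 1). This is our main result. We complement it with a polynomial-time method for polynomially large centers (Theorem 2), which confirms that center size is the source of the difficulty.

\section{Background}

Write $D=1$ for a case, $D=0$ for a control, $\bX\in\mathbb{R}^p$ for the biomarkers and $C$ for the center.

\subsection{Center-adjusted AUC}

For a score $f(\bX)$, let $AUC_c(f)$ be the probability that a case from center $c$ scores higher than an independent control from that center, with ties counted as one half. The center-adjusted AUC \cite{janes} is
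\[
aAUC(f)=\sum_c w_c\,AUC_c(f),\qquad w_c=P(C=c\mid D=1).
\]
For the linear score $\btheta^\top\bX$ we write $\btheta$ in place of $f$. The penalized criterion of \cite{mpk} is $aAUC(f)-\lambda\sum_c w_c\{AUC_c(f)-aAUC(f)\}^2$, where $\lambda\ge0$.

\subsection{Biomarker combinations}

A score has an optimal ROC curve if risk is a nondecreasing function of it \cite{mcintosh}. This observation supports direct maximization of the AUC when the link function is unknown \cite{pepe}. The corresponding estimators in econometrics are the maximum rank correlation estimator \cite{han} and, for stratified data, the conditional maximum score estimator \cite{manski}. For a single population, polynomial-time prediction methods are available when the link is Lipschitz and the coefficients and covariates are bounded \cite{kalai,kkks}.

\subsection{Computational lower bounds}

The statistical query model \cite{kearns} describes algorithms that learn from approximate expectations. It covers gradient methods \cite{fgv}, and it allows lower bounds that need no unproved complexity assumption.

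The closest earlier results concern halfspaces with Massart noise, in which each label is flipped with an unknown, covariate-dependent probability of at most one half. Diakonikolas and Kane \cite{dk} and Nasser and Tiegel \cite{nt} proved superpolynomial statistical query lower bounds for that problem, and a cryptographic analogue appears in \cite{dkmr}. A discordant pair of patients from one center is an observation of this type. Those constructions, however, supply one label per draw. They do not provide further independent patients from the same center, who carry information about that center's link. Trade-offs involving group size have also been studied for mixtures of linear regressions \cite{kong,jain}, where the groups have different coefficient vectors. Here all centers share one.

\section{Methods}

Let $\rho_c=P(D=1\mid C=c)$. We work under the following conditions.
\begin{enumerate}
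\item[(A1)] Centers are drawn independently from a discrete population, with probabilities $P(c)$. Each sampled center contributes $n\ge2$ independent, identically distributed patients.
\item[(A2)] There are $\btheta^*\in\mathbb{R}^p$ and nondecreasing functions $g_c:\mathbb{R}\to[0,1]$ such that $P(D=1\mid \bX,C=c)=g_c(\btheta^{*\top}\bX)$ for every $c$.
\item[(A3)] For a known $\rho_0>0$, every prevalence satisfies $\rho_0\le\rho_c\le1-\rho_0$.
\end{enumerate}
The distribution of $\bX$ may vary freely with $c$. Condition (A2) expresses the favorable situation in which there is one correct combination to be found.

\subsection{Direct maximization}

For two patients from the same center, put $\mu_i=g_C(\btheta^{*\top}\bX_i)$ and
\[
h_f=(D_1-D_2)\,\sign\{f(\bX_1)-f(\bX_2)\}.
\]
Then
\begin{equation}\label{conc}
E(h_f\mid C=c)=2\rho_c(1-\rho_c)\{2AUC_c(f)-1\}.
\end{equation}
The left side is the conditional mean of $(\mu_1-\mu_2)\sign\{f(\bX_1)-f(\bX_2)\}$, so $\btheta^*$ maximizes it in every center. Since $w_c=P(c)\rho_c/P(D=1)$, it follows that
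\begin{equation}\label{regret}
0\le aAUC(\btheta^*)-aAUC(f)\le\frac{Eh_{\btheta^*}-Eh_f}{4\rho_0^2}
\le\frac{E\left[(\mu_1-\mu_2)_+1\{f(\bX_1)\le f(\bX_2)\}\right]}{\rho_0^2}.
\end{equation}
We call $aAUC(\btheta^*)-aAUC(f)$ the regret of $f$.

Take one pair from each of $m$ centers and maximize the average of $h_{\btheta}$. Homogeneous halfspaces have VC dimension $p$, so (\ref{regret}) and the usual uniform deviation bound \cite{vw} give expected regret $O(\rho_0^{-2}\sqrt{p/m})$. If computation is free, two patients per center are enough.

\subsection{Statistical query methods}

A \emph{query} is a function $h$ of the entire data set $\{(\bX_i,D_i)\}_{i=1}^n$ of one center, with values in $[-1,1]$. An answer with \emph{tolerance} $\tau$ is any number within $\tau$ of the expectation of $h$ for a randomly drawn center. A \emph{statistical query method} asks a sequence of queries, possibly adaptively and at random, and returns a score. It must work for all answers within the tolerance. An average over $m$ fresh centers has typical error at most $m^{-1/2}$, so $\tau^{-2}$ represents the number of centers, and the number of queries is a lower bound on running time.

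A query may be arbitrarily complicated and may use all $n$ patients jointly. The smoothed aAUC of \cite{mpk}, its penalized version and their gradients are all functions of across-center averages of within-center statistics. So are conditional likelihoods and empirical convex surrogate losses. Gradient-based optimization of any of these, with any number of restarts, belongs to the class, provided that the statistics are rescaled to be bounded and the procedure tolerates small errors in the averages.

\section{Results}

\subsection{Small centers}

\begin{theorem}
There are absolute constants $c_0>0$ and $R_0>1$ with the following property. Let $n\ge2$ and $0<\epsilon<1/2$, and suppose that
\[
R=\frac{\log p}{\log(n/\epsilon)}\ge R_0.\qquad\text{Put}\qquad N=p^{\,c_0R/(\log R)^2}.
\]
Consider any statistical query method that makes at most $N$ queries, each with tolerance at least $1/N$, and returns a score $\hat f$, which need not be linear. There exist a population satisfying (A1)--(A3), with $\bX\in\{0,1\}^p$ and $\rho_0=1/4$, and a rule for answering queries within tolerance, such that
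\[
aAUC(\btheta^*)\ge1-\epsilon
\qquad\text{and}\qquad
P\{aAUC(\hat f)\le\tfrac12+\epsilon\}\ge1-1/N.
\]
\end{theorem}

For fixed $\epsilon$, the bound $N$ is superpolynomial whenever $n=p^{o(1)}$. This covers bounded center sizes, every power of $\log p$, and sizes as large as $p^{1/\log\log p}$. Equivalently, suppose that a method uses at most $p^a$ queries of tolerance $p^{-a}$, where $a\ge2$, and always has regret below $1/2-2\epsilon$ with probability at least $1/2$. Then it needs
\[
n\ge\epsilon\,p^{\,c_1/(a\log^2a)},
\]
where $c_1>0$ is an absolute constant. The penalized criterion fares no better. In the population of Theorem 1 it is at least $1-(1+\lambda)\epsilon$ at $\btheta^*$, and at most $aAUC(\hat f)$ at $\hat f$.

Appendix A contains the proof. In outline, almost all centers are \emph{signal centers}, in which $\btheta^*$ discriminates perfectly. Their outcomes are hidden parities, represented by low-degree polynomials on a range of typical values. That device is taken from the Massart noise constructions \cite{dk,nt} and from the low-rank approximation of parity in \cite{aw}. By themselves, signal centers leak information, because typical values are overrepresented and because patients with identical biomarkers have identical outcomes. We cancel these leaks with a small fraction of \emph{masking centers}.

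The difficulty is that each masking center must also obey (A2), with the same $\btheta^*$, and must supply independent patients. Two further ideas achieve this. First, a hidden center-level switch makes $\btheta^*$ rank the patients of every masking center in a fixed, known order. Second, we prove a Markov-type derivative bound on the nonconvex set of monotone risk models, with a constant that does not depend on the number of biomarker profiles. It shows that the required correction to the joint law of all $n$ patients is exactly a mixture of monotone models, of small total weight.

\subsection{Large centers}

\begin{theorem}
Suppose that (A1)--(A3) hold and that the biomarkers are integers of absolute value at most $2^b$, where $b\ge1$. There is a polynomial $n_0$ in $p$, $b$, $1/\epsilon$ and $1/\rho_0$ such that, if $n\ge n_0$, a statistical query method returns $\hat\btheta$ with
\[
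aAUC(\hat\btheta)\ge aAUC(\btheta^*)-\epsilon.
\]
Its number of queries, inverse tolerance and running time, including the evaluation of each query on a center, are polynomial in the same quantities.
\end{theorem}

Answering each query from fresh centers gives an ordinary polynomial-time procedure that succeeds with high probability. The proof, in Appendix B, is assembled from known techniques. Risks are first estimated within each center by repeated regression on level sets \cite{kalai,gh}, with outlier removal \cite{bfkv,dv}. The pairs that these estimates order confidently are then pooled by the ellipsoid method \cite{gls}.

\section{Discussion}

Under (A1)--(A3), adding centers can compensate statistically for any shortage of patients per center, down to two. For statistical query methods it cannot compensate computationally. With fixed $\epsilon$ and $\rho_0$ and binary biomarkers, a center size of $p^{\Omega(1)}$ is necessary for such methods to be efficient, and a size of $p^{O(1)}$ is sufficient. A general efficiency guarantee for them in small centers must therefore restrict either the links or the biomarker distributions. Conditional logistic regression is an example: it is efficient for matched pairs because it assumes a logistic link with a common slope.

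The results have limits. Theorem 1 is a worst-case statement about large $p$, with unoptimized constants, and it has no bearing on the analysis of a few biomarkers. It does not cover algorithms outside the statistical query model. In particular, it does not cover the algebraic algorithms for noisy parities \cite{bkw}, which are relevant to our construction. A reduction from a standard cryptographic assumption would be a useful complement. Finally, the two theorems do not identify a critical exponent. We do not know whether, for each fixed $a>0$, centers of size $p^a$ permit a polynomial-time method whose degree depends on $a$.

\clearpage
\section*{Appendix A}

\textit{Proof of Theorem 1.} Set
\[
\eta=\epsilon/16,\qquad A=8n^4,\qquad K=\lceil2A^2/\eta\rceil,\qquad L=\lceil\log_2(8K/\eta)\rceil,
\]
so that $L$ is within constant factors of $\log(n/\epsilon)$. Let $u$ be the largest integer with $9Lu\log u\le\log p$, and put
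\[
k=uL,\qquad d=u^2L,\qquad\delta=2^{-k},\qquad\kappa=(1+2\delta)^{K+1}.
\]
Then $u$ is at least a constant multiple of $R/\log R$. By the choice of $R_0$ we may assume that $u$ exceeds any given absolute constant. Also, $d$ is at least a constant multiple of $R\log p/(\log R)^2$, so it suffices to prove the theorem with $N=e^{d/50}$. We note that
\begin{equation}\label{params}
\delta\le\frac{\eta}{8K},\qquad
\kappa\exp\Big(A\delta+\frac{A^2}{2K}\Big)\le e^{\eta/2+\eta/8+\eta/4}\le e^{\eta},\qquad\frac1N\le\eta.
\end{equation}

\subsection*{A.1 Mixtures of monotone models}

Each center will have $2K$ possible biomarker profiles, so a patient is described by $(i,D)\in\Omega=\{1,\dots,2K\}\times\{0,1\}$. For a probability vector $\bq$ and $\bbeta\in[-1,1]^{2K}$, let $\nu(\bq,\bbeta)$ be the law under which profile $i$ has probability $q_i$ and risk $(1+\beta_i)/2$. Call this law \emph{ordered} if
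\[
-1/2\le\beta_1\le\dots\le\beta_{2K}\le1/2.
\]
Let $\cC$ be the cone of finite nonnegative combinations of product measures $\nu^{\otimes n}$ with $\nu$ ordered. We write $|\Gamma|$ for the total mass of $\Gamma\in\cC$.

Let $e_i\in\mathbb{R}^\Omega$ put mass $1/2$ on $(i,1)$ and mass $-1/2$ on $(i,0)$. Thus $\partial\nu(\bq,\bbeta)/\partial\beta_i=q_ie_i$. For a polynomial $H$ on $\mathbb{R}^\Omega$, let $\partial_iH$ be its derivative in the direction $e_i$, and let $\|H\|$ be the maximum of $|H|$ over ordered laws.

\begin{lemma}
If $H$ has degree at most $n$, then $\|\partial_iH\|\le A\|H\|$ for every $i$.
\end{lemma}

\begin{proof}
Markov's inequality \cite{be} states that a polynomial $F$ of degree at most $n$ satisfies $|F'(0)|\le2n^2\max_{[0,1]}|F|$.

Fix an ordered law $\nu(\bq,\bbeta)$. For $x\in[0,1]$, let $\bq^x$ mix $\bq$, with weight $1-x$, and the point mass at $i$, with weight $x$. The law $\nu^x=\nu(\bq^x,\bbeta)$ is ordered and is affine in $x$. Define
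\[
\beta'_l=1(l\ge i)-\tfrac12,\qquad\beta''_l=1(l>i)-\tfrac12.
\]
For $y\in[0,1]$, the law $\nu(\bq^x,(1-y)\bbeta+y\bbeta')$ is ordered and is affine in $y$. Hence the derivative of $H$ along this path, at $y=0$, is at most $2n^2\|H\|$ in absolute value. The same holds for $\bbeta''$.

Since $\bbeta'-\bbeta''$ is the $i$th unit vector, these two derivatives differ by $q_i^x\,\partial_iH(\nu^x)$. As $q_i^x\ge x$,
\[
|x\,\partial_iH(\nu^x)|\le4n^2\|H\|,\qquad0\le x\le1.
\]
The function $x\,\partial_iH(\nu^x)$ is a polynomial of degree at most $n$, with derivative $\partial_iH(\nu^0)$ at zero. A second application of Markov's inequality completes the proof.
\end{proof}

Let $\nu_0$ have uniform $\bq$ and $\bbeta=0$, and put $U=\nu_0^{\otimes n}$. For $z\in\{-1,1\}^K$, let $\nu_z$ have uniform $\bq$ and $\beta_i=(-1)^iz_{\lceil i/2\rceil}$, and put $S_z=\nu_z^{\otimes n}$. Under $\nu_z$ the outcome is determined by the profile, and the prevalence is exactly $1/2$. We write $E_z$ for the uniform average over $z$.

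\begin{lemma}
There is $\Gamma\in\cC$ with $\Gamma-U\in\cC$ and $|\Gamma|\le e^\eta$ that has the following property. If a real function $w(z)$ satisfies
\[
\Big|E_z\Big\{w(z)\prod_{j\in T}z_j\Big\}\Big|\le\kappa\delta^{|T|}\quad\text{for all }T\subseteq\{1,\dots,K\},
\]
then $\Gamma-E_z\{w(z)S_z\}\in\cC$.
\end{lemma}

\begin{proof}
We have $\nu_z=\nu_0+K^{-1}\sum_jz_j\bar e_j$, where $\bar e_j=(e_{2j}-e_{2j-1})/2$. For $J=(j_1,\dots,j_l)\in\{1,\dots,K\}^l$, let $z_J=z_{j_1}\cdots z_{j_l}$. Let $\Delta_J$ be the mixed derivative of $\nu\mapsto\nu^{\otimes n}$ at $\nu_0$ in the directions $\bar e_{j_1},\dots,\bar e_{j_l}$. Taylor's formula gives
\[
S_z=U+\sum_{l=1}^n\frac1{l!K^l}\sum_{J}z_J\Delta_J,
\]
where the inner sum is over sequences of length $l$.

For any function $h$ on $\Omega^n$, apply Lemma 1 repeatedly to $H(\nu)=\int h\,d\nu^{\otimes n}$. This yields
\[
\Big|\int h\,d\Delta_J\Big|\le A^l\max_{\nu\text{ ordered}}\Big|\int h\,d\nu^{\otimes n}\Big|.
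\]
The set of measures $\pm\nu^{\otimes n}$ with $\nu$ ordered is a compact subset of a finite-dimensional space. By the separating hyperplane theorem, $\Delta_J/A^l$ lies in its convex hull. Therefore
\[
\Delta_J=A^l(\Delta_J^+-\Delta_J^-),\qquad\Delta_J^\pm\in\cC,\qquad|\Delta_J^+|+|\Delta_J^-|=1.
\]
Let $T(J)$ be the set of indices that occur an odd number of times in $J$, and define
\[
\Gamma=\kappa U+\kappa\sum_{l=1}^n\frac{A^l}{l!K^l}\sum_J\delta^{|T(J)|}(\Delta_J^++\Delta_J^-).
\]
Clearly $\Gamma-U\in\cC$. Since $z_J=\prod_{j\in T(J)}z_j$, the coefficients of $U$ and of each $\Delta_J^\pm$ in $\Gamma-E_z\{w(z)S_z\}$ are nonnegative.

To bound the mass, let $z'_1,\dots,z'_K$ be independent signs with mean $\delta$, so that $Ez'_J=\delta^{|T(J)|}\ge0$. Extending the series to all $l$ and using Hoeffding's lemma,
\[
|\Gamma|\le\kappa\,E\exp\Big(\frac AK\sum_jz'_j\Big)\le\kappa\exp\Big(A\delta+\frac{A^2}{2K}\Big)\le e^\eta.\qedhere
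\]
\end{proof}

\subsection*{A.2 Functions that queries cannot detect}

Call $F:\mathbb{Z}\to\mathbb{R}$ \emph{oscillatory with weight} $v$ if $F(t)=\int e^{\mathrm{i}\omega t}\,d\Lambda(\omega)$ for a complex measure $\Lambda$ on $[\pi/2,3\pi/2]$ of total variation at most $v$. The parity $\chi(t)=(-1)^t$ is oscillatory with weight 1. For $s,W\in\{0,1\}^d$, let $|s|$ be the number of ones in $s$, and let
\[
t(s,W)=s^\top W-\lfloor|s|/2\rfloor,\qquad\sigma=\cos(\pi/8)<e^{-0.079}.
\]

\begin{lemma}
Let $W$ be uniform on $\{0,1\}^d$, and let $s$ be uniform on its nonzero elements. If $|h|\le1$ and $F$ is oscillatory with weight $v$, then
\[
E_s\left|E_W\{h(W)F(t(s,W))\}\right|\le2v\sigma^d.
\]
\end{lemma}

\begin{proof}
Fix $\omega\in[\pi/2,3\pi/2]$. Consider the operator that sends $h$ to the function $s\mapsto E_W\{h(W)e^{\mathrm{i}\omega s^\top W}\}$, on $L^2$ of the uniform measure on the whole cube. It is the $d$th tensor power of
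\[
\frac12\begin{pmatrix}1&1\\1&e^{\mathrm{i}\omega}\end{pmatrix},
\]
whose squared norm is $\{1+|\cos(\omega/2)|\}/2\le\sigma^2$. The mean absolute value of the image of $h$ is therefore at most $\sigma^d$. Excluding $s=0$ costs at most a factor of 2, and the centering contributes a factor of modulus one. Now integrate over $\omega$.
\end{proof}

Let $\alpha(t)=P(|t+k-Y|\le2k)$, where $Y$ is Binomial$(2k,1/2)$. Then $0\le\alpha\le1$, $\alpha(t)=1$ for $|t|\le k$, and $\alpha(t)=0$ for $|t|>3k$. Its Fourier transform is
\[
\hat\alpha(\omega)=\frac{\sin\{(4k+1)\omega/2\}}{\sin(\omega/2)}\cos^{2k}(\omega/2).
\]
Split $\alpha=\alpha_L+\alpha_H$ into the real functions
\[
\alpha_L(t)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\hat\alpha(\omega)e^{\mathrm{i}\omega t}d\omega,\qquad
\alpha_H(t)=\frac1{2\pi}\int_{\pi/2}^{3\pi/2}\hat\alpha(\omega)e^{\mathrm{i}\omega t}d\omega.
\]
On the second interval $|\hat\alpha|\le\sqrt2\,2^{-k}$, so $|\alpha_H|\le\delta$ and $|\alpha_L|\le1+\delta$. Both $\alpha_H$ and $\chi\alpha_L$ are oscillatory. Their weights sum to at most $5k$, because $|\hat\alpha|\le4k+1$. For $y=\pm1$ define
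\[
a_y=(1+y\chi)\alpha,\qquad\ell_y=\alpha_L+y\chi\alpha_H.
\]
Then $|\ell_y|\le1+2\delta$, and
\begin{equation}\label{osc}
a_y-\ell_y=\alpha_H+y\chi\alpha_L,\qquad a_1-(1-\chi)\ell_1=2(\alpha_H+\chi\alpha_L).
\end{equation}
Both differences in (\ref{osc}) are oscillatory with weight $10k$.

\subsection*{A.3 The population}

The population depends on a list $s=(s_0,\dots,s_K)$ of nonzero vectors in $\{0,1\}^d$. A center carries a list $W=(W_0,\dots,W_K)$ of vectors in $\{0,1\}^d$. Put $t_j=t(s_j,W_j)$. From now on $E_W$ is the uniform average over all such lists. Since $s_j\ne0$, we have $E_W\chi(t_j)=0$.

\paragraph{Biomarkers.} Let $\phi(W_j)$ list all multilinear monomials of degree at most $8k$ in the coordinates of $W_j$, including the constant. Its length is $r\le(ed/8k)^{8k}\le u^{8k}$.

Profile $i$ has a biomarker vector $\bx_i(W)$ made of $2K$ blocks of length $2r$. The $i$th block is $(\phi(W_0),\phi(W_{\lceil i/2\rceil}))$, and the other blocks are zero. The dimension is $4Kr\le u^{9k}\le p$, and we pad with zeros to dimension $p$. The vectors $\bx_i(W)$ are binary and distinct, and they do not involve $s$.

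\paragraph{The optimal combination.} Let $G_1$ be the polynomial of degree at most $6k$ that agrees with $\chi$ on the integers in $[-3k,3k]$. Let $G_0(t)=\prod(t-j)^2$, where the product is over the even integers $j\in[-3k,3k]$. Both have degree at most $8k$. Put $\Lambda_0=1+2\max_{|t|\le d}|G_1(t)|$. Because $t_j$ is affine in $W_j$, we can choose the blocks of $\btheta^*$ so that, for every $i$ and $W$,
\begin{equation}\label{score}
\btheta^{*\top}\bx_i(W)=\Lambda_0\,i\,G_0(t_0)+(-1)^iG_1(t_{\lceil i/2\rceil}).
\end{equation}

\paragraph{Centers.} With $\Gamma$ from Lemma 2, define a measure on $\Omega^n$ for each $W$ by
\begin{align}
F_s(W)={}&a_1(t_0)\,E_z\Big\{\prod_{j=1}^Ka_{z_j}(t_j)\,S_z\Big\}\nonumber\\
&+\{1-\chi(t_0)\}\Big[\Gamma-\ell_1(t_0)\,E_z\Big\{\prod_{j=1}^K\ell_{z_j}(t_j)\,S_z\Big\}\Big].\label{F}
\end{align}
The first line equals $a_1(t_0)\prod_{j=1}^K\alpha(t_j)\,S_{z(W)}$, where $z(W)_j=\chi(t_j)$.

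For the second line, take $w(z)=\ell_1(t_0)\prod_{j=1}^K\ell_{z_j}(t_j)$. Then
\[
\Big|E_z\Big\{w(z)\prod_{j\in T}z_j\Big\}\Big|
=|\ell_1(t_0)|\prod_{j\notin T}|\alpha_L(t_j)|\prod_{j\in T}|\alpha_H(t_j)|\le\kappa\delta^{|T|},
\]
so the bracket belongs to $\cC$ by Lemma 2.

Thus $F_s(W)$ is a finite nonnegative combination of product measures $\nu^{\otimes n}$. For each $W$ and each term with a positive coefficient, create a center $(W,\nu)$ with probability proportional to that coefficient. Its patients are independent, with $(i,D)\sim\nu$ and $\bX=\bx_i(W)$. Centers from the first line of (\ref{F}) are signal centers, and the others are masking centers.

In a signal center, $t_0$ is even and $|t_j|\le3k$ for all $j$. The score (\ref{score}) is then $(-1)^i\chi(t_{\lceil i/2\rceil})=2D-1$. Hence (A2) holds, $\rho_c=1/2$ and $AUC_c(\btheta^*)=1$.

In a masking center, $t_0$ is odd, so $G_0(t_0)\ge1$ and (\ref{score}) is strictly increasing in $i$. Since $\nu$ is ordered, (A2) holds and $\rho_c\in[1/4,3/4]$. The population therefore satisfies (A1)--(A3) for every $s$.

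\subsection*{A.4 Queries do not reveal $s$}

A query can be regarded as a function $h(W,\cdot)$ on $\Omega^n$, and this function does not depend on $s$. Write
\[
F_s[h]=E_W\int h(W,\cdot)\,dF_s(W),\qquad\Gamma[h]=E_W\int h(W,\cdot)\,d\Gamma.
\]
The true expectation of the query is $Q_s[h]=F_s[h]/F_s[1]$. Define the reference answer $Q_0[h]=\Gamma[h]/|\Gamma|$. Since $|\Gamma|\ge1$ and $|F_s[h]|\le F_s[1]$,
\begin{equation}\label{norm}
|Q_s[h]-Q_0[h]|\le|F_s[h]-\Gamma[h]|+|F_s[1]-\Gamma[1]|.
\end{equation}

Draw $s_0,\dots,s_K$ independently and uniformly from the nonzero vectors. We claim that, for every query $h$,
\begin{equation}\label{key}
E_s|F_s[h]-\Gamma[h]|\le84kK\sigma^d.
\end{equation}
For fixed $z$, put $f_0=a_1$ and $\tilde f_0=(1-\chi)\ell_1$, and put $f_j=a_{z_j}$ and $\tilde f_j=\ell_{z_j}$ for $j\ge1$. Telescoping in (\ref{F}) gives
\[
F_s(W)-\Gamma=-\chi(t_0)\Gamma+\sum_{j=0}^KE_z\Big\{(f_j-\tilde f_j)(t_j)\prod_{l<j}f_l(t_l)\prod_{l>j}\tilde f_l(t_l)\,S_z\Big\}.
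\]
By Lemma 3, the first term contributes at most $2|\Gamma|\sigma^d$ to the left side of (\ref{key}).

For the $j$th term of the sum, fix $z$ and all $s_l$ with $l\ne j$. Because $E_W\chi(t_l)=0$, we have $E_W|f_l(t_l)|\le1$ and $E_W|\tilde f_l(t_l)|\le1+2\delta$. Integrate $h$ against $S_z$, multiply by the factors with $l\ne j$, and average over the corresponding $W_l$. The result is a function of $W_j$ that is bounded by $\kappa$ and does not involve $s_j$. By (\ref{osc}) and Lemma 3, the term contributes at most $20k\kappa\sigma^d$. Since $|\Gamma|\le2$, $\kappa\le2$ and $K+1\le2K$, summing proves (\ref{key}).

Now run the method with the reference answers, stopping it after $N$ queries if necessary. Its queries and its output $\hat f$ are independent of $s$. Append the two functions $1$ and $h_{\hat f}$ to the list of queries. Let $\mathcal{E}$ be the event that
\[
|F_s[h]-\Gamma[h]|\le\frac1{2N}\quad\text{for every $h$ on this list.}
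\]
For large $u$ we have $84kK\le84uL2^L\le e^{0.01d}$. Hence (\ref{key}) and a union bound give
\[
P(\mathcal{E}^c)\le2N(N+2)\,84kK\sigma^d\le6e^{-0.029d}\le1/N.
\]
Fix an $s$ for which $\mathcal{E}$ has probability at least $1-1/N$ over the method's own randomness. Answer each query by $Q_0[h]$ if this is within $1/N$ of $Q_s[h]$, and by $Q_s[h]$ otherwise. These answers are within tolerance. By (\ref{norm}), on $\mathcal{E}$ the actual run coincides with the reference run.

\subsection*{A.5 Performance}

Since $\mathcal{E}$ has positive probability, $F_s[1]\le e^\eta+\eta/2\le1+2\eta$. By Hoeffding's inequality, for uniform $W$ each event $\{|t_j|>k\}$ has probability at most $2e^{-2k^2/d}=2e^{-2L}$. The unnormalized mass of the signal centers is therefore at least
\[
E_W\Big[\{1+\chi(t_0)\}\,1\Big(\max_j|t_j|\le k\Big)\Big]\ge1-4(K+1)e^{-2L}\ge1-\eta.
\]
So masking centers have total probability at most $3\eta$. All prevalences lie in $[1/4,3/4]$, so their total weight $\sum w_c$ is at most $9\eta$. It follows that
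\[
aAUC(\btheta^*)\ge1-9\eta\ge1-\epsilon.
\]

Under $U$ the outcomes are fair coins independent of the profiles, so $h_{\hat f}$ has mean zero. As $\Gamma-U$ is a nonnegative measure, $|Q_0[h_{\hat f}]|\le1-1/|\Gamma|\le\eta$. On $\mathcal{E}$, it follows that $|Q_s[h_{\hat f}]|\le2\eta$.

By (\ref{conc}), the conditional mean of $h_{\hat f}$ equals $AUC_c(\hat f)-1/2$ in a signal center, and its absolute value is at most $1/2$ in any center. Hence
\[
\sum_{c\text{ signal}}P(c)\{AUC_c(\hat f)-\tfrac12\}\le2\eta+\tfrac32\eta\le4\eta.
\]
For signal centers, $w_c/P(c)$ is a common constant that is at most 2. On $\mathcal{E}$ we conclude that
\[
aAUC(\hat f)\le\tfrac12+8\eta+\tfrac92\eta\le\tfrac12+\epsilon.\tag*{$\square$}
\]

\clearpage
\section*{Appendix B}

Auxiliary symbols in this appendix are unrelated to those of Appendix A. We begin with a single center.

\begin{lemma}
Let $\bx_1,\dots,\bx_n$ have integer coordinates of absolute value at most $2^b$. Let $D_i$ be independent binary variables with means $\mu_i=g(\btheta^{*\top}\bx_i)$, where $g$ is nondecreasing, and let $0<\gamma<1$. If $n$ exceeds a polynomial in $p$, $b$ and $1/\gamma$, one can compute in polynomial time estimates $\hat\mu_i\in[0,1]$ with $E\{n^{-1}\sum_i(\hat\mu_i-\mu_i)^2\}\le2\gamma$.
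\end{lemma}

\begin{proof}
Put
\[
H=(p+1)+(p+1)^2\log\{n(1+p4^b)\},\qquad\beta=4H/\gamma,\qquad B=\lceil512\beta/\gamma^2\rceil.
\]
Start from $\hat\mu=0$ and perform $B$ rounds. In a round, treat each level set $V$ of the current $\hat\mu$ as follows.
\begin{enumerate}
\item While some remaining patient has leverage above $\beta/|V|$ in the regression on $(1,\bx)$ among the remaining patients, remove the first such patient. Call the final set $V'$.
\item Regress $D$ on $(1,\bx)$ in $V'$ by least squares. On $V'$, replace $\hat\mu$ by the fitted values, truncated to $[0,1]$ and rounded to the nearest multiple of $1/B$, with ties rounded up.
\end{enumerate}

\emph{Few patients are removed.} Nobody is removed if $\beta\ge|V|$, so assume that $\beta<|V|$. The product of the nonzero eigenvalues of the Gram matrix of the vectors $(1,\bx_i)$ is a positive integer, at most $\{n(1+p4^b)\}^{p+1}$. Removing a patient of leverage one lowers the rank, which can happen at most $p+1$ times. Any other removal multiplies the product by one minus the leverage, and so by at most $e^{-\beta/|V|}$. Thus at most $H|V|/\beta=\gamma|V|/4$ patients are removed.

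\emph{Regression makes progress.} Let $\Pi$ be the projection onto affine functions on $V'$, and let $n'=|V'|$. On $V'$, let $r=\mu-\hat\mu$ have mean $\bar r$ and mean absolute deviation $\Delta$ about $\bar r$. Let $y_i$ be $\btheta^{*\top}\bx_i$ minus its median on $V'$.

Sort the patients by decreasing $y$, which also sorts $r$. The sum of the first $j$ values of $r-\bar r$ is concave in $j$, vanishes at $0$ and $n'$, and has maximum $n'\Delta/2$. It is therefore at least $(\Delta/2)\min(j,n'-j)$. Summation by parts gives
\[
\langle r-\bar r,y\rangle\ge(\Delta/2)\|y\|_1.
\]
The leverage bound gives $\|y\|_\infty^2\le(\beta/n')\|y\|_2^2$, so $\|y\|_1\ge(n'/\beta)^{1/2}\|y\|_2$. Hence $\|\Pi(r-\bar r)\|_2^2\ge n'\Delta^2/(4\beta)$. This also holds if $y=0$, since then $\Delta=0$. Consequently
\[
\|\Pi r\|_2^2\ge n'\bar r^2+\frac{n'\Delta^2}{4\beta}\ge\frac{\|r\|_1^2}{8\beta n'}.
\]
Let $e$ be the mean squared error over all $n$ patients before the round. The sum of $|r_i|$ over retained patients is at least $n(e-\gamma/4)$. By the Cauchy--Schwarz inequality,
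\[
\sum_V\|\Pi r\|_2^2\ge\frac{n(e-\gamma/4)_+^2}{8\beta}.
\]

\emph{Noise is negligible.} The current $\hat\mu$ determines the sets $V'$. On each of these at most $B+1$ sets, the next $\hat\mu$ is determined by $B$ affine halfspaces. By Sauer's lemma each halfspace has at most $(n+1)^{p+1}$ possible traces on the design. So the logarithm of the number of projections $\Pi$ that could ever arise is $O(pB^3\log n)$.

Each projection has rank at most $p+1$. Apply Hoeffding's inequality to an orthonormal basis of each range and take a union bound. With probability at least $1-\gamma$, in every round,
\[
\sum_V\|\Pi(D-\mu)\|_2^2=O\{p^2B^4\log(n/\gamma)\}\le n/B.
\]
The last inequality holds once $n$ exceeds a polynomial in $p$, $b$ and $1/\gamma$, because $B$ depends only logarithmically on $n$.

\emph{Conclusion.} On $V'$ we have
\[
\|\Pi D-\mu\|_2^2=\|r\|_2^2-\|\Pi r\|_2^2+\|\Pi(D-\mu)\|_2^2.
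\]
Truncation does not increase the error, and rounding adds at most $1/B$ per patient. On the event above, the error $e'$ after a round thus satisfies
\[
e'\le e-\frac{(e-\gamma/4)_+^2}{8\beta}+\frac2B.
\]
If $e>\gamma/2$, then $e'\le e-2/B$. Otherwise $e'\le\gamma$. After $B$ rounds the error is at most $\gamma$. Off the event it is at most 1.
\end{proof}

\noindent\textit{Proof of Theorem 2.} We may assume that $\epsilon<1$. Put
\[
\eta=\epsilon\rho_0^2/6,\qquad\xi=\eta/(40p^{5/2}),\qquad\tau=\xi/\sqrt p.
\]
Within each center, apply Lemma 4 with $\gamma=\xi\eta^2/8$ to the first $n_0$ patients. Choose distinct $i$ and $j$ uniformly among them, put $\bZ=\bX_i-\bX_j$, and call the pair \emph{selected} if $\hat\mu_i-\hat\mu_j\ge\eta$. Let $\Lambda$ be the measure given by $\Lambda(G)=P(\text{selected},\,\bZ\in G)$. The integral of any function bounded by one against $\Lambda$ is the expectation of a query, obtained by averaging over pairs.

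The event $|\hat\mu_i-\mu_i|+|\hat\mu_j-\mu_j|\ge\eta$ has probability at most $8\gamma/\eta^2=\xi$. Outside this event, a selected pair has $\btheta^{*\top}\bZ>0$, and an unselected pair has $\mu_i-\mu_j<2\eta$. Thus $\Lambda(\btheta^{*\top}\bZ\le0)\le\xi$. Moreover, by (\ref{regret}), any $\btheta$ with $\Lambda(\btheta^\top\bZ\le0)\le3\eta$ has regret at most $(5\eta+\xi)/\rho_0^2\le\epsilon$. It remains to find such a $\btheta$.

Let $\mathcal{Z}$ be the set of integer vectors with $\|\bZ\|_\infty\le2^{b+1}$ and $\btheta^{*\top}\bZ>0$. The finite system $\btheta^\top\bZ\ge1$, $\bZ\in\mathcal{Z}$, is feasible. By Cramer's rule it has a solution of norm $2^{\mathrm{poly}(p,b)}$. Every $\btheta'$ in the ball $\mathcal{B}$ of radius $2^{-b-2}p^{-1/2}$ about this solution has $\btheta'^\top\bZ>0$ for all $\bZ\in\mathcal{Z}$.

We maintain an ellipsoid $\{\btheta+M\mathbf{u}:\|\mathbf{u}\|_2\le1\}$ that contains $\mathcal{B}$, starting from a ball of radius $2^{\mathrm{poly}(p,b)}$. All queries have tolerance $\tau$. At each step, query $\Lambda(\btheta^\top\bZ\le0)$ and return $\btheta$ if the answer is at most $2\eta$. Otherwise this mass is at least $\eta$, and at most $\xi$ of it lies at $\bZ=0$.

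For $\bZ\ne0$, put $\mathbf{v}=M^\top\bZ/\|M^\top\bZ\|_2$. One of the $2p$ sets
\[
G_{l,\pm}=\{\bZ\ne0:\ \btheta^\top\bZ\le0,\ \pm v_l\ge p^{-1/2}\}
\]
has mass at least $\eta/(4p)$. So one of the vectors $\mathbf{y}_G=\int_G\mathbf{v}\,d\Lambda$ has norm at least $\eta/(4p^{3/2})$. Query all coordinates of these $2p$ vectors, and let $\hat{\mathbf{y}}$ be the estimate of largest norm. Each estimate has error at most $\xi$, so $\|\hat{\mathbf{y}}\|_2\ge\eta/(5p^{3/2})$.

If $\btheta+M\mathbf{u}\in\mathcal{B}$, then $\mathbf{u}^\top\mathbf{v}>0$ on $G\cap\mathcal{Z}$ for each of these sets $G$. Therefore $\mathbf{u}^\top\mathbf{y}_G\ge-\xi$, and
\[
\frac{\mathbf{u}^\top\hat{\mathbf{y}}}{\|\hat{\mathbf{y}}\|_2}\ge-\frac{2\xi}{\|\hat{\mathbf{y}}\|_2}\ge-\frac1{4p}.
\]
This is a shallow cut that retains $\mathcal{B}$. Given cuts of this depth, the shallow-cut ellipsoid method reduces the volume by a factor $1-1/\mathrm{poly}(p)$ at each step, using polynomially many bits of precision \cite[Chapter 3]{gls}. The volume cannot fall below that of $\mathcal{B}$, so the procedure stops after polynomially many steps. When it stops, $\Lambda(\btheta^\top\bZ\le0)\le2\eta+\tau\le3\eta$, as required. \hfill$\square$

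\begin{thebibliography}{99}

\bibitem{mpk} Meisner A, Parikh CR, Kerr KF. Developing biomarker combinations in multicenter studies via direct maximization and penalization. arXiv:1910.02105; 2019.

\bibitem{janes} Janes H, Pepe MS. Adjusting for covariate effects on classification accuracy using the covariate-adjusted receiver operating characteristic curve. {\it Biometrika.} 2009; 96: 371--382.

\bibitem{mcintosh} McIntosh MW, Pepe MS. Combining several screening tests: optimality of the risk score. {\it Biometrics.} 2002; 58: 657--664.

\bibitem{pepe} Pepe MS, Cai T, Longton G. Combining predictors for classification using the area under the receiver operating characteristic curve. {\it Biometrics.} 2006; 62: 221--229.

\bibitem{han} Han AK. Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. {\it J Econometrics.} 1987; 35: 303--316.

\bibitem{manski} Manski CF. Semiparametric analysis of random effects linear models from binary panel data. {\it Econometrica.} 1987; 55: 357--362.

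\bibitem{kalai} Kalai AT. Learning monotonic linear functions. {\it Conference on Learning Theory.} 2004.

\bibitem{kkks} Kakade SM, Kalai AT, Kanade V, Shamir O. Efficient learning of generalized linear and single index models with isotonic regression. {\it Advances in Neural Information Processing Systems.} 2011.

\bibitem{kearns} Kearns M. Efficient noise-tolerant learning from statistical queries. {\it J ACM.} 1998; 45: 983--1006.

\bibitem{fgv} Feldman V, Guzm\'an C, Vempala S. Statistical query algorithms for mean vector estimation and stochastic convex optimization. {\it Symposium on Discrete Algorithms.} 2017.

\bibitem{dk} Diakonikolas I, Kane DM. Near-optimal statistical query hardness of learning halfspaces with Massart noise. {\it Conference on Learning Theory.} 2022.

\bibitem{nt} Nasser R, Tiegel S. Optimal SQ lower bounds for learning halfspaces with Massart noise. {\it Conference on Learning Theory.} 2022.

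\bibitem{dkmr} Diakonikolas I, Kane DM, Manurangsi P, Ren L. Cryptographic hardness of learning halfspaces with Massart noise. {\it Advances in Neural Information Processing Systems.} 2022.

\bibitem{kong} Kong W, Somani R, Kakade S, Oh S. Robust meta-learning for mixed linear regression with small batches. {\it Advances in Neural Information Processing Systems.} 2020.

\bibitem{jain} Jain A, Sen R, Kong W, Das A, Orlitsky A. Linear regression using heterogeneous data batches. arXiv:2309.01973; 2023.

\bibitem{vw} van der Vaart AW, Wellner JA. {\it Weak Convergence and Empirical Processes.} New York: Springer; 1996.

\bibitem{aw} Alman J, Williams R. Probabilistic rank and matrix rigidity. {\it Symposium on Theory of Computing.} 2017.

\bibitem{gh} Globus-Harris I, Harrison D, Kearns M, Roth A, Sorrell J. Multicalibration as boosting for regression. {\it International Conference on Machine Learning.} 2023.

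\bibitem{bfkv} Blum A, Frieze A, Kannan R, Vempala S. A polynomial-time algorithm for learning noisy linear threshold functions. {\it Algorithmica.} 1998; 22: 35--52.

\bibitem{dv} Dunagan J, Vempala S. Optimal outlier removal in high-dimensional spaces. {\it J Comput Syst Sci.} 2004; 68: 335--373.

\bibitem{gls} Gr\"otschel M, Lov\'asz L, Schrijver A. {\it Geometric Algorithms and Combinatorial Optimization.} Berlin: Springer; 1988.

\bibitem{bkw} Blum A, Kalai A, Wasserman H. Noise-tolerant learning, the parity problem, and the statistical query model. {\it J ACM.} 2003; 50: 506--519.

\bibitem{be} Borwein P, Erd\'elyi T. {\it Polynomials and Polynomial Inequalities.} New York: Springer; 1995.

\end{thebibliography}

\end{document}
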